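# Learning Markov Random Fields from Dynamics in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a subquadratic algorithm for learning a bounded-degree Markov random field on $n$ spins from one trajectory of its dynamics. Known algorithms examine every pair of sites and take time of order $n^2\log n$. For interactions of order three or more, they must also see the updates that leave a spin unchanged. Our algorithm reads $O(\log n)$ snapshots and runs in time $O(n^{1.59})$. It works at every fixed temperature, for every interaction order, and for every reversible single-site update rule with local rates bounded away from zero. The rule need not be known. The initial state may be arbitrary if the sampling interval is a small constant, and the interval may be any constant if the initial state is stationary. No mixing assumption is made.

**Index Terms**—Machine learning, Graphical models, Markov processes, Structure learning.

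## I. Introduction

A Markov random field (MRF) is a distribution on $n$ variables in which each variable interacts directly only with its neighbours in a graph. Recovering the graph and the interactions from data is a basic problem of learning theory. From independent samples, the Ising model can be learned in time $\tilde O(n^2)$ [1], and an MRF with interactions of order $k$ in time $n^{O(k)}$ [2], [3]. The growth with $k$ is believed to be necessary, because the problem contains sparse parity with noise.

Learning from a trajectory of the Glauber dynamics was introduced in [4]. It was shown in [5] that such a trajectory removes the parity obstacle: bounded-degree MRFs of any order can be learned in time $\tilde O(n^2)$, provided that failed update attempts are also observed. This proviso was removed for the Ising model in [6]. All these algorithms compute a statistic for each pair of sites, so they take quadratic time on an input of nearly linear size.

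We show that quadratic time is not needed. Our algorithm, Extrapolated Flip Screening (EFS), runs in time $n^{2\omega/3+\zeta}$ for any $\zeta>0$, where $\omega$ is the exponent of matrix multiplication. It also needs less information than the earlier algorithms. It sees only periodic snapshots of the configuration and is not told the update rule.

Three ideas are involved. First, fast correlation search requires almost all pairs to be almost uncorrelated, which fails at low temperature. We subtract from the flips of a site an extrapolation of its own flips at other times. This cancels the correlation with distant sites and preserves the signal from neighbours. Second, flip statistics do not directly measure the edges of the MRF. They measure the couplings of a symmetrized generator, and we prove that every significant edge lies within a bounded distance in the graph of those couplings. Third, stationary correlations are bounded analytic functions of the time lags, so short lags can be recovered from long ones.

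### A. Related work

The closest works are [5] and [6]. The idea of designing an update pattern whose mean is a square is from [5], and the use of back-and-forth flips is from [6]. Our first round of tests is built on these ideas. Gaussian models are learned from Glauber trajectories in [7], [8]. Score-based learning of continuous time Bayesian networks is studied in [9].

Subquadratic correlation search by matrix multiplication is due to Valiant [10]. The exponent $2\omega/3$ is due to Karppa, Kaski and Kohonen [11], and Lemma 7 is their method with a standard bitwise decoding step.

Lemma 9 is a version of the Lieb–Robinson bound [12]. Bounding a ground-state correlation by an integral of commutators follows Hastings and Koma [13], although we have no spectral gap. Lemma 5 follows the spectral approach to concentration in [14], [15]. The final selection of neighbourhoods follows [16].

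### B. Our Contributions

- We give what is, to our knowledge, the first subquadratic algorithm for learning bounded-degree MRFs from dynamics at every temperature. This is new even for the Ising model.
- We allow any interaction order and an unknown reversible update rule, without observing failed updates.
- We obtain the same running time from one stationary trajectory sampled at any fixed interval.

## II. Background

For $x\in\{-1,1\}^n$, let $x^i$ be $x$ with spin $i$ flipped, and let $\Delta_if(x)=f(x^i)-f(x)$. Let $G$ be an unknown graph of maximum degree at most $d$, where $d\ge1$. Write $N(i)$ for the neighbours of $i$, $N[i]=N(i)\cup\{i\}$ and $D=d+1$.

In the continuous-time Markov process $(X_t)$, spin $i$ flips at an unknown rate $c_i(X_t)$. We assume that:

1. $c_i$ depends only on the spins in $N[i]$;
2. $\lambda\le c_i\le1$ for a known $\lambda>0$;
3. $\mu(x)c_i(x)=\mu(x^i)c_i(x^i)$ for a distribution $\mu\propto e^{\psi}$.

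Then $\Delta_i\psi(x)=\log c_i(x)-\log c_i(x^i)$, so $\mu$ is an MRF on $G$. The Glauber and Metropolis dynamics of any bounded-degree MRF with bounded interactions are examples.

We identify a function with the operator of multiplication by it, and write $[A,B]=AB-BA$. Unless stated otherwise, $\|\cdot\|$ is the max-norm or its operator norm. Define
$$J_if(x)=f(x^i),\quad Z_if(x)=x_if(x),\quad F_i=c_iJ_i,\quad V=\sum_ic_i .$$
The generator is $L=\sum_iF_i-V$, and $P_t=e^{tL}$. Since conjugation by $Z_i$ changes the sign of $F_i$ and fixes the other terms,
$$F_i=\tfrac12(L-Z_iLZ_i).\tag{1}$$

### A. Flip cycles

Flipping spin $j$ twice has weight $F_j^2=g_j$, where $g_j(x)=c_j(x)c_j(x^j)$. Put $\kappa_j=\sqrt{g_j}\in[\lambda,1]$. This function does not depend on $x_j$, and
$$c_j=\kappa_j\,e^{\Delta_j\psi/2}.\tag{2}$$
The cycle statistics of [6] detect whether $g_j$ depends on $x_i$. For higher-order models this is not enough, since every $g_j$ may be constant (Section V). We therefore also measure $\Delta_jV$, the change in the total jump rate caused by flipping $j$.

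## III. Extrapolated Flip Screening

The algorithm receives $X_0,X_h,X_{2h},\dots$, the numbers $h,d,\lambda$, and parameters $\varepsilon,\zeta,\delta\in(0,1)$. It uses the following constants, none of which depends on $n$:
$$p=(\lambda/4)^{D^2},\quad \beta=\frac{p\varepsilon}{6d},\quad \tau=\frac{2}{\lambda p\beta},\quad \gamma=6D^3,\quad R=4d\lceil8\gamma\tau\rceil,$$
$$\theta=e^{-2\gamma\tau},\quad \theta_2=\frac{\lambda^2\theta}{2},\quad \theta_1=\frac{\lambda^3p\theta_2^2}{60D^2},\quad b=\lceil7/\zeta\rceil,\quad Q=9b,\quad K=Q+9.$$
Let $h_0>0$ be sufficiently small in terms of these. There are two modes.

- **Mode A:** $h\le h_0$ and $X_0$ is arbitrary. Set $s=h$.
- **Mode B:** $h>0$ is arbitrary and $X_0\sim\mu$. Set $s=h_0$.

### A. Algorithm

For $0\le q<K$, *slot* $q$ is the interval $[qs,(q+1)s]$. A *test* is a function of a bounded number of spins at the endpoints of the slots. Let $I_{i,q}$ indicate that spin $i$ differs at the two ends of slot $q$.

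By Lagrange interpolation, choose $a_8,\dots,a_{Q+8}$ such that
$$f(0)-2f(4)+\sum_{q=8}^{Q+8}a_qf(q)=0\tag{3}$$
for every polynomial $f$ of degree at most $Q$. In particular, $\sum_qa_q=1$. Put
$$W_i=I_{i,0}-2I_{i,4}+\sum_{q=8}^{Q+8}a_qI_{i,q}.$$

There are two rounds. The first produces a graph $\Gamma_1$, whose neighbourhoods $\Gamma_1(j)$ are used in the second. With $N_{j,q}=1-\sum_{l\in\Gamma_1(j)}I_{l,q}$, define
$$B_{j,q}=\begin{cases}s\,I_{j,q}I_{j,q+1}&\text{in round 1},\\ (N_{j,q}I_{j,q+1}-I_{j,q}N_{j,q+1})\,I_{j,q+2}&\text{in round 2},\end{cases}$$
and $U_j=B_{j,1}B_{j,5}$. The *pair test* is
$$Y_{ij}=U_jW_i\ \text{ in Mode A},\qquad Y_{ij}=U_j(W_i-W_i^-)\ \text{ in Mode B}.$$
Here $W_i^-$ is $W_i$ evaluated on the reversed path $(X_{-t})$ of the two-sided stationary process.

We cut the trajectory into $M$ blocks of length $T$. Each block gives a weight $\sigma$ and a reading of each test $Y$. The estimate $\widehat Y$ is the average over blocks of $\sigma$ times the reading.

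- In Mode A, $T=(\lceil1/h\rceil+K)h$. Tests are read on the last $K$ slots of the block, and $\sigma=\Lambda=1$.
- In Mode B, take the finitely many weights $(\alpha_m)_{m\in\mathbb N^K}$ of Lemma 4, at the accuracy specified in Lemma 6. Let $\Lambda=\sum_m|\alpha_m|$. In each block, draw $m$ independently with probability $|\alpha_m|/\Lambda$ and set $\sigma=\Lambda\operatorname{sign}(\alpha_m)$. Read the tests from the midpoint of the block, giving slot $q$ and its mirror image length $hm_q$ in place of $s$. The constant $T\ge2$ is an even multiple of $h$ large enough to contain all these slots.

Finally, let $\chi_{S,x}$ be the test indicating that the configuration at the start of slot 0 agrees with $x$ on $S$. Define
$$r_{i,S}(x)=\frac{\widehat{\chi_{S,x}I_{i,0}}}{s\,\widehat{\chi_{S,x}}},$$
with value 0 if the denominator vanishes.

**Algorithm 1: EFS**

1. For rounds $e=1,2$:
   - Compute the readings of $U_j$, $W_i$ and, in Mode B, $W_i^-$, for every site and block.
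   - Use Lemma 7 to list the pairs $i\ne j$ with $\widehat Y_{ij}\ge s^7\lambda p\theta_e^2/2$.
   - Let $\Gamma_e$ be the undirected graph of these pairs. Abort if a degree exceeds $d^e$.
2. Let $\Gamma=\Gamma_1\cup\Gamma_2$. Let $\mathcal S_i$ consist of the sets of at most $D$ sites within $\Gamma$-distance $R$ of $i$.
3. For each $i$, find $S\in\mathcal S_i$ with $\|r_{i,S\cup S'}-r_{i,S}\|\le2\varepsilon/3$ for all $S'\in\mathcal S_i$. Return $\hat c_i=r_{i,S}$.

*Remark.* Each $\widehat Y_{ij}$ is the inner product of a vector belonging to $i$ and a vector belonging to $j$. This allows Step 1 to avoid examining all pairs.

### B. Finite time performance bound

Let $\omega\in[2,3]$ be such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ arithmetic operations.

**Theorem 1.** *There are constants $h_0=h_0(d,\lambda,\varepsilon,\zeta)>0$ and $C=C(d,\lambda,\varepsilon,\zeta,h)$ such that the following holds in both modes. EFS reads at most $C\log(n/\delta)$ snapshots, performs at most*
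$$C\,n^{2\omega/3+\zeta}\log^2(n/\delta)$$
*operations, and with probability at least $1-\delta$ returns functions $\hat c_i$ of at most $d+1$ spins each such that*
$$\max_i\|\hat c_i-c_i\|\le\varepsilon .$$

Section IV contains the proof. With $\omega=2.372$ [17] and $\delta=1/\mathrm{poly}(n)$, the time is $O(n^{1.59})$.

The rates determine the MRF. If $\varepsilon\le\lambda/2$, then $\|\log\hat c_i-\log c_i\|\le2\varepsilon/\lambda$. This gives every nonconstant coefficient of the multilinear polynomial $\psi$ to within $2\varepsilon/\lambda$, and every $\Delta_i\Delta_j\psi$ to within $8\varepsilon/\lambda$. Under the usual assumption that each nonzero $\Delta_i\Delta_j\psi$ has norm at least $\alpha\in(0,1]$, taking $\varepsilon=\lambda\alpha/20$ and thresholding at $\alpha/2$ recovers the dependency graph exactly.

### C. Comparison to earlier algorithms

The table gives the time for structure learning when all parameters except $n$ are fixed. Each algorithm observes the process for time $O(\log n)$.

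| Work | Order | Observed | Update rule | Time |
|---|---|---|---|---|
| [4] | 2 | all update attempts | Glauber | $O(n^2\log n)$ |
| [5] | any | all update attempts | Glauber | $O(n^2\log n)$ |
| [6] | 2 | all flips | Glauber, Metropolis and related rules | $O(n^2\log n)$ |
| EFS | any | snapshots | any reversible rule | $O(n^{1.59})$ |

Snapshots can be computed from the flips, so Mode A applies to the continuous-time data of [4]–[6].

The improvement in running time concerns $n$ only. Our constant is at least doubly exponential in $d$ and exponential in $1/\varepsilon$, far larger than the constants in those papers.

## IV. Theoretical analysis

For a test $Y$ with slots of length $s$, write $\bar Y(x)=\mathbb E[Y\mid X_0=x]$. Call a distribution *spread* if it gives probability at least $p$ to every pattern on at most $D^2$ sites. Spread distributions form a compact convex set. Constants in $O(s^k)$ depend only on $d$ and $Q$.

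The proof has five steps.

1. **Lemmas 1–3** compute the means of the pair tests.
2. **Lemmas 4–6** show that the estimates are accurate without mixing.
3. **Lemma 7** lists the large estimates in subquadratic time.
4. **Lemma 8** describes $\Gamma$, and **Lemmas 9 and 10** show that every significant interaction is short in $\Gamma$.
5. We then show that Step 3 recovers the rates.

**Lemma 1.** *Let $f_0,\dots,f_m$ be bounded by 1 and depend on at most $2D$ sites each. For $t\in[0,1]^m$, the function $f_0P_{t_1}f_1\cdots P_{t_m}f_m$ differs in max-norm from its Taylor polynomial of total degree $q$ at $t=0$ by at most $C(d,m,q)\max_rt_r^{q+1}$.*

*Proof.* If $f$ depends on $k$ sites, then $Lf$ depends on at most $Dk$ sites and $\|Lf\|\le2k\|f\|$. Since $P_t$ is a contraction,
$$\Big\|P_tf-\sum_{k\le q}\frac{t^kL^kf}{k!}\Big\|\le t^{q+1}\|L^{q+1}f\|.$$
Expand the semigroups from right to left. Each retained coefficient has norm and number of relevant sites bounded in terms of $d,m,q$. Each remainder is subsequently acted on only by contractions. Finally, discard the monomials of total degree greater than $q$. ∎

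Put $L^s=(P_s-\mathrm{Id})/s$ and $F_i^s=\frac12(L^s-Z_iL^sZ_i)$.

**Corollary 1.** *Consider a product of a bounded number of factors $Z_i,P_s,L^s,F_i^s$, applied to the constant function 1. Replacing $P_s,L^s,F_i^s$ by $\mathrm{Id},L,F_i$ changes it by $O(s)$.*

*Proof.* By (1), it suffices to treat products without $F_i^s$. A product with $k$ factors $L^s$ is $s^{-k}$ times a mixed difference, in $k$ of the time variables, of a function as in Lemma 1. Take $q=k$. The only monomial that survives the difference is the product of those $k$ variables, and its coefficient is the claimed expression. ∎

**Lemma 2.** *(i) From any initial distribution, the law of $X_t$ is spread for $t\ge1$. In particular, $\mu$ is spread.*

*(ii) Let $Y,Y'$ be bounded by 1 and depend on the paths during $[0,t]$ of site sets $S,S'$, with $\operatorname{dist}_G(S,S')>2r$ and $r\ge1$. From any initial state $x$,*
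$$|\operatorname{Cov}_x(Y,Y')|\le4(|S|+|S'|)(2dt)^r/r!.$$

*Proof.* Give each site an independent Poisson clock of rate 2, with independent uniform marks. At a ring, use the mark to set the spin to $+1$ with probability $\lambda/2$, set it to $-1$ with probability $\lambda/2$, and flip it with probability $(c_i-\lambda)/2$. Otherwise do nothing. This realizes the process.

The last ring at a site in $[t-1,t]$ exists and sets a prescribed value with probability $(1-e^{-2})\lambda/2\ge\lambda/4$. These events are independent across sites, which proves (i).

For (ii), recompute $Y$ with the clocks at distance greater than $r$ from $S$ switched off. Its value can change only if some path of $r$ sites ending in $S$ has rings at increasing times. This has probability at most $|S|(2dt)^r/r!$. Do the same for $Y'$. The two recomputed variables are independent, and the bound follows. ∎

Define $\mathcal B_j=F_j^2$ in round 1 and $\mathcal B_j=[L-\sum_{l\in\Gamma_1(j)}F_l,\,F_j]F_j$ in round 2. Let
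$$T_{ij}=(F_i\mathcal B_j^2-2\mathcal B_jF_i\mathcal B_j+\mathcal B_j^2F_i)1 .$$
If $\mathcal B_j$ is multiplication by a function $u$, then
$$T_{ij}=c_i(\Delta_iu)^2.\tag{4}$$

**Lemma 3.** *Suppose, in round 2, that $\Gamma_1(j)\subseteq N(j)$. In both modes, $\bar Y_{ij}=s^7(T_{ij}+O(s))$. In Mode A, $\bar Y_{ij}=O(s^{Q+1})$ whenever $\operatorname{dist}_G(i,j)>2Q+3$.*

*Proof.* By the Markov property, an expectation over consecutive slots is a product of one operator per slot. An unused slot contributes $P_s$. A slot carrying $I_{l,q}$ contributes $sF_l^s$, and one carrying $N_{j,q}$ contributes $\mathrm{Id}+s(L^s-\sum_{l\in\Gamma_1(j)}F_l^s)$.

The three slots starting at $q$ that carry $B_{j,q}$ therefore contribute
$$s^3(F_j^s)^2P_s\qquad\text{or}\qquad s^3\Big[L^s-\sum_{l\in\Gamma_1(j)}F_l^s,\,F_j^s\Big]F_j^s,$$
according to the round. Corollary 1 and $\sum_qa_q=1$ give $\mathbb E_x[U_jW_i]=s^7(T_{ij}(x)+O(s))$.

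Next, $\bar I_{i,q}=\frac12(1-P_{qs}Z_iP_sZ_i1)$. By Lemma 1, this is a polynomial in $q$ of degree at most $Q$, up to $O(s^{Q+1})$. Hence (3) gives
$$\bar W_i=O(s^{Q+1}).\tag{5}$$

In Mode B, reversibility makes the forward and reversed paths independent and identically distributed given $X_0$. Thus, for any slot lengths,
$$\mathbb E[Y_{ij}\mid X_0=x]=\operatorname{Cov}_x(U_j,W_i).\tag{6}$$
Together with (5), this proves the first claim in both modes. The second follows from (5) and Lemma 2(ii) with $t=Ks$ and $r=Q+1$. ∎

The next two lemmas are needed only in Mode B. The first is classical interpolation by Blaschke products.

**Lemma 4.** *For all $s,h,\eta>0$ there are finitely supported real weights $(\alpha_m)_{m\in\mathbb N^K}$ such that*
$$\Big|\Phi(s,\dots,s)-\sum_m\alpha_m\Phi(hm)\Big|\le\eta$$
*for every entire $\Phi$ that is bounded by 1 when all its arguments have nonnegative real part.*

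*Proof.* Consider one variable. We may assume that $s$ is not a multiple of $h$. Let $\Psi(z)=\prod_{m=1}^k\frac{z-mh}{z+mh}$, and integrate
$$\Phi(z)\,\frac{\Psi(s)}{\Psi(z)}\,\frac{2s}{z^2-s^2}$$
around the right half-plane. The integrand is $O(|z|^{-2})$ at infinity. Its residue at $s$ is $\Phi(s)$. Its residue at $mh$ is $-\alpha_m\Phi(mh)$, for a real $\alpha_m$ independent of $\Phi$.

Since $|\Psi|=1$ on the imaginary axis, the sum of the residues has modulus at most
$$\frac{|\Psi(s)|}{2\pi}\int_{\mathbb R}\frac{2s\,dy}{y^2+s^2}=|\Psi(s)|.$$
This tends to zero as $k\to\infty$, because $\sum_m1/m$ diverges.

For $K$ variables, replace one variable at a time. Choose each accuracy to be $\eta/K$ divided by the total absolute weight already introduced. ∎

For the stationary process and $\varphi\in L^2(\mu)$, define $\operatorname{osc}(\varphi)=\|\varphi(X_0)-\varphi(X_{2T})\|_2$. The quantity
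$$\|\varphi(X_0)-\varphi(X_t)\|_2^2=2\langle\varphi,(\mathrm{Id}-P_t)\varphi\rangle_\mu$$
increases with $t$. So moving the time at which $\varphi$ is evaluated by at most $2T$ costs at most $\operatorname{osc}(\varphi)$ in $L^2$.

**Lemma 5.** *Let the process be stationary, and let $\Xi$ be a function of its path on $[0,T]$ and of independent randomness. Suppose that $|\Xi|\le C_1$ and*
$$\mathbb E[\varphi(X_{T/2})^2\,\Xi]\le C_1\operatorname{osc}(\varphi)$$
*for every real unit vector $\varphi\in L^2(\mu)$. For $0<\xi\le C_1$, the average of $\Xi$ over $M$ consecutive blocks exceeds $\xi$ with probability at most $\exp(-M\xi^2/(104C_1^2))$.*

*Proof.* For $0\le z\le1/C_1$, let $\mathcal Kf(x)=\mathbb E_x[e^{z\Xi}f(X_T)]$. Its norm on $L^2(\mu)$ is the supremum of $\mathbb E[\varphi(X_0)e^{z\Xi}\varphi'(X_T)]$ over nonnegative unit vectors $\varphi,\varphi'$.

Put $u=\|\varphi(X_0)-\varphi'(X_T)\|_2$. Then $\mathbb E[\varphi(X_0)\varphi'(X_T)]=1-u^2/2$. Reversibility and the triangle inequality give $\operatorname{osc}(\varphi)\le2u$. Hence $\varphi(X_0)$ and $\varphi'(X_T)$ are within $2u$ and $3u$ of $\varphi(X_{T/2})$, and
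$$\mathbb E[\varphi(X_0)\,\Xi\,\varphi'(X_T)]\le7C_1u.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\|\mathcal K\|_{L^2(\mu)}\le\sup_u\big(1-u^2/2+7zC_1u+z^2C_1^2\big)\le e^{26z^2C_1^2}.$$
The moment generating function of the sum over blocks is $\langle1,\mathcal K^M1\rangle_\mu$. Apply Markov's inequality with $z=\xi/(52C_1^2)$. ∎

Let $\mathcal T$ consist of the following tests:

- the pair tests of both rounds, with any subset of $N(j)$ in the role of $\Gamma_1(j)$;
- $\chi_{S,x}$ and $\chi_{S,x}(I_{i,0}/s-c_i(x))$, for $|S|\le2D$.

This is a fixed family of $n^{O(d)}$ tests. Put $\rho=s^9/\Lambda$.

**Lemma 6.** *There are constants $C,r_0$ such that, for $M=\lceil C\log(n/\delta)\rceil$, the following hold with probability at least $1-\delta/2$.*

*(i) For each $Y\in\mathcal T$ there is a spread $\nu$ with $|\widehat Y-\mathbb E_\nu\bar Y|\le s^8$.*

*(ii) Each pair test in $\mathcal T$ with $\operatorname{dist}_G(i,j)>r_0$ satisfies $|\widehat Y_{ij}|\le\rho^b$.*

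*Proof.* **Mode A.** Given the past at the beginning of a block, the configuration at the start of its test has a spread law, by Lemma 2(i). The Azuma–Hoeffding inequality and a union bound put every $\widehat Y$ within $\rho^b/2\le s^8$ of the average of its conditional means. Convexity gives (i). Since $\rho^b=s^Q$, Lemma 3 gives (ii) for small $s$.

**Mode B.** Expand each test as a multilinear polynomial in the spins that it reads. The sum of the absolute coefficients is at most some $C_0=C_0(d,Q,s)\ge1$. Use Lemma 4 with $\eta=s^8/(2C_0)$. Taking $\Phi=1$ there shows that $\Lambda\ge1/2$, so $\rho^b\le s^8$.

Place the midpoint of a block at time 0. Let $Y_t$ be the reading of $Y$ with slot lengths $t=(t_0,\dots,t_{K-1})$, and let $|t|=\sum_qt_q$. For a real unit vector $\varphi$, put
$$\Phi(t)=\mathbb E[\varphi(X_{-|t|})\,Y_t\,\varphi(X_{|t|})].$$
Each monomial of $Y$ contributes $\langle\varphi,\mathcal P\varphi\rangle_\mu$, where $\mathcal P$ is a product of operators $Z_l$ and $P_{t_q}$. As $L$ is self-adjoint and nonpositive on $L^2(\mu)$, the operator $P_z$ is a contraction there for $\operatorname{Re}z\ge0$. Thus Lemma 4 applies to $\Phi/C_0$.

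Moving both copies of $\varphi$ to time 0 changes $\Phi(t)$ by at most $2C_0\operatorname{osc}(\varphi)$ for each $t$ that we use. For $t=(s,\dots,s)$ the result is $\mathbb E[\varphi(X_0)^2\bar Y(X_0)]$. Moving them on to time $-1$, at the same cost, gives $\mathbb E_\nu\bar Y$ for the spread distribution $\nu=(\varphi^2\mu)P_1$. Therefore
$$\big|\mathbb E[\varphi(X_0)^2\sigma Y_{hm}]-\mathbb E_\nu\bar Y\big|\le s^8/2+(2\Lambda+4)C_0\operatorname{osc}(\varphi).$$
Apply Lemma 5 with $\xi=\rho^b/2$ to
$$\Xi=\sigma Y_{hm}-\max_{\nu\text{ spread}}\mathbb E_\nu\bar Y-s^8/2,$$
and likewise with $-Y$ in place of $Y$. A union bound and convexity give (i).

For (ii), equation (6) and Lemma 2(ii) give $|\mathbb E[\sigma Y_{ij}\mid X_0]|\le\rho^b/2$ for the readings, once $\operatorname{dist}_G(i,j)$ exceeds a sufficiently large constant $r_0$. Apply Lemma 5 to $\pm\sigma Y_{ij}-\rho^b/2$. ∎

**Lemma 7.** *Let $y_i,z_j\in[-1,1]^M$ for $i,j\le n$, and let $C_{ij}=\langle y_i,z_j\rangle/M$. Fix $\rho\in(0,1/2]$, $b\ge2$ and $K_0$. Suppose each row and column has at most $K_0$ entries with $|C_{ij}|>\rho^b$. With probability at least $1-\delta/4$, all pairs with $|C_{ij}|\ge\rho$ can be listed in time $O(n^{2\omega/3+7/b}M\log(n/\delta))$.*

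*Proof.* We may assume that $n$ is large and, after padding with zero vectors, that $n=g^3$. Let $\ell$ be the least integer with $\eta:=\rho^{2\ell}\le n^{-1/b}$. Put $m=\lceil g\log n/\eta\rceil\le n$. One trial proceeds as follows.

Draw independent uniform tuples $t_1,\dots,t_m,t'_1,\dots,t'_m\in[M]^\ell$. Write $y_i(t)$ for the product of the entries of $y_i$ indexed by $t$, and similarly for $z_j$. Define
$$C'_{ij}=\frac1m\sum_ay_i(t_a)z_j(t_a),$$
and define $C''_{ij}$ in the same way from the $t'_a$. These two variables are independent, with mean $C_{ij}^\ell$ and variance at most $1/m$.

Independently partition the rows and the columns at random into groups of size $g$, and draw independent uniform signs $e_i,e'_j$. For groups $\mathcal I,\mathcal J$,
$$\sum_{i\in\mathcal I,\,j\in\mathcal J}e_ie'_jC'_{ij}C''_{ij}=\frac1{m^2}\sum_{a,a'}\Big(\sum_{i\in\mathcal I}e_iy_i(t_a)y_i(t'_{a'})\Big)\Big(\sum_{j\in\mathcal J}e'_jz_j(t_a)z_j(t'_{a'})\Big).\tag{7}$$
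The bracketed arrays cost one $m\times g\times m$ product per group. All the sums (7) then cost one $g^2\times m^2\times g^2$ product. The total is $O(nm\ell+g^2m^\omega+m^{2\omega})=O(m^{2\omega})$.

For each binary digit of the row index, compute (7) using only the rows in which that digit is 1. Do the same for the columns. For each $(\mathcal I,\mathcal J)$, declare a digit to be 1 if its sum has modulus at least $\eta/8$. This produces one candidate pair for each pair of groups. Check all $g^4$ candidates directly, at cost $O(g^4M)$.

Fix $(i,j)$ with $|C_{ij}|\ge\rho$, and consider its two groups. The pair is decoded unless one of three events occurs.

- The groups contain another entry of modulus greater than $\rho^b$. This has probability at most $2K_0g/n+K_0n(g/n)^2$.
- One of $|C'_{ij}|,|C''_{ij}|$ is below $\rho^\ell/2$. This has probability at most $8/(m\eta)$. Otherwise the term of $(i,j)$ has modulus at least $\eta/4$.
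- The remaining terms total at least $\eta/8$ in modulus for some digit. Outside the first event, their sum has second moment at most $g^2(\eta^b+1/m)^2\le4\eta^2/\log^2n$. Chebyshev's inequality and a union bound over digits give probability $O(1/\log n)$.

A trial thus finds $(i,j)$ with probability at least $1/2$. Repeat it $O(\log(n/\delta))$ times. The time bound follows from $m^{2\omega}\log n=O(n^{2\omega/3+7/b})$ and $g^4\le n^{2\omega/3}$. ∎

From now on, assume the event of Lemma 6.

To apply Lemma 7, let $z_j$ list the readings of $\sqrt s\,U_j$. Let $y_i$ list those of $\sqrt s\,\sigma W_i/\Lambda$, with $W_i-W_i^-$ in place of $W_i$ in Mode B. For small $s$, the entries lie in $[-1,1]$, and $C_{ij}=s\widehat Y_{ij}/\Lambda$. The thresholds in Step 1 are at least $s^8$, so every required pair has $C_{ij}\ge\rho$. Lemma 6(ii) supplies the hypothesis with $K_0=D^{r_0}$. In round 2 this uses $\Gamma_1\subseteq G$, which is proved next.

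**Lemma 8.** *If both searches succeed, the algorithm does not abort, $\Gamma$ has degree at most $d^2$, and all distinct $i,j$ that are not adjacent in $\Gamma$ satisfy*
$$\|\Delta_i\kappa_j\|\le\theta,\qquad\|\Delta_i\Delta_jV\|\le\theta.\tag{8}$$

*Proof.* By Lemmas 3 and 6, $s^{-7}\widehat Y_{ij}=\mathbb E_\nu T_{ij}+O(s)$ for a spread $\nu$.

In round 1, equation (4) gives $T_{ij}=c_i(\Delta_ig_j)^2$. This vanishes if $i\notin N(j)$, and has mean at least $\lambda p\theta_1^2$ if $\|\Delta_ig_j\|>\theta_1$. For small $s$, it follows that $\Gamma_1\subseteq G$ and that $\|\Delta_ig_j\|\le\theta_1$ for non-edges of $\Gamma_1$.

For $l\ne j$,
$$[F_l,F_j]=\big(c_l(x)c_j(x^l)-c_j(x)c_l(x^j)\big)J_lJ_j.$$
The two products lie in $(0,1]$. By (2), their logarithms differ by $\frac12(\Delta_l\log g_j-\Delta_j\log g_l)$. So the commutator has norm at most $\theta_1/\lambda^2$ if $l\notin\Gamma_1(j)$, and it vanishes if $l\notin N(j)$.

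Also, $[-V,F_j]=(\Delta_jV)F_j$. In round 2, therefore, $\mathcal B_j$ is within $d\theta_1/\lambda^2\le1$ of multiplication by
$$u_j=g_j\Delta_jV.$$
This function has norm at most $D$ and depends only on sites within $G$-distance 2 of $j$. Equation (4) gives
$$\|T_{ij}-c_i(\Delta_iu_j)^2\|\le12D^2\theta_1/\lambda^2=\lambda p\theta_2^2/5.$$
For small $s$, the graph $\Gamma_2$ thus joins only sites within $G$-distance 2, and its non-edges satisfy $\|\Delta_iu_j\|\le\theta_2$. The degree bounds follow.

For a non-edge of $\Gamma$, we get $\|\Delta_i\kappa_j\|\le\theta_1/(2\lambda)\le\theta$. Finally,
$$\Delta_iu_j(x)=g_j(x^i)\Delta_i\Delta_jV(x)+\Delta_ig_j(x)\Delta_jV(x)$$
gives $\|\Delta_i\Delta_jV\|\le(\theta_2+D\theta_1)/\lambda^2\le\theta$. ∎

It remains to pass from $\kappa$ and $V$ to $\psi$. Let $\Omega=\sqrt\mu$, a unit vector in $\mathbb C^{2^n}$. By (2),
$$H:=-\Omega L\Omega^{-1}=V-\sum_l\kappa_lJ_l.$$
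This matrix is real, symmetric and positive semidefinite, and $H\Omega=0$.

In the next two lemmas, inner products are Euclidean and matrix norms are spectral. A matrix *acts on* $S$ if it lies in the algebra generated by $J_v,Z_v$ for $v\in S$. Write $A(t)=e^{\mathrm itH}Ae^{-\mathrm itH}$.

**Lemma 9.** *Assume (8). Let $A,A'$ have norm at most 1 and act on $S,S'$, where $\operatorname{dist}_\Gamma(S,S')\ge2r$ and $r\ge1$. For $t\ge0$,*
$$\|[A(t),A']\|\le|S'|\Big(\frac{4(\gamma t)^r}{r!}+\theta(e^{\gamma t}-1)\Big).$$

*Proof.* Put $\partial_v(B)=\|[B,J_v]\|+\|[B,Z_v]\|$. Averaging $B$ over conjugation by $\mathrm{Id},J_v,Z_v,J_vZ_v$ does not increase its norm, removes $v$ from the set on which it acts, and changes it by at most $\partial_v(B)/2$. Doing this for every site of a set changes $B$ by at most half the sum of the $\partial_v(B)$. Consequently, if $B'$ acts on $S''$,
$$\|[B,B']\|\le\|B'\|\sum_{v\in S''}\partial_v(B).\tag{9}$$

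For $P\in\{J_v,Z_v\}$, the Jacobi identity gives
$$\frac{d}{dt}[A(t),P]=\mathrm i[H,[A(t),P]]-\mathrm i[A(t),[H,P]].$$
The first term generates a unitary conjugation, so
$$\|[A(t),P]\|\le\|[A,P]\|+\int_0^t\|[A(u),[H,P]]\|\,du.\tag{10}$$
Direct calculation gives
$$[H,Z_v]=-2\kappa_vJ_vZ_v,\qquad[H,J_v]=\Big(-\Delta_vV+\sum_{l\in N(v)}(\Delta_v\kappa_l)J_l\Big)J_v.$$
Both have norm at most $2D$ and act on at most $D^2$ sites.

Suppose $\operatorname{dist}_\Gamma(v,w)>2$. No site is $\Gamma$-adjacent to both, so (8) gives $\|\Delta_w\Delta_v\kappa_l\|\le2\theta$ for every $l$. Hence
$$\partial_w([H,P])\le\theta+2d\theta+2\theta\le3D\theta.$$
Average out all such $w$. This leaves a matrix within $\frac32D^3\theta$ of $[H,P]$ that acts on at most $D^2$ sites, all within $\Gamma$-distance 2 of $v$. By (9), the integrand in (10) is at most
$$2D^3\max_{\operatorname{dist}_\Gamma(v,w)\le2}\partial_w(A(u))+3D^3\theta.$$

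Let $m_k(t)$ be the maximum of $\partial_v(A(t))$ over $\operatorname{dist}_\Gamma(v,S)\ge2k$. Then $m_0\le4$. Summing (10) over the two choices of $P$ gives, for $1\le k\le r$,
$$m_k(t)\le\gamma\int_0^t(m_{k-1}(u)+\theta)\,du.$$
Induction yields $m_r(t)\le4(\gamma t)^r/r!+\theta(e^{\gamma t}-1)$. Apply (9) once more. ∎

**Lemma 10.** *Assume (8). If $\operatorname{dist}_\Gamma(i,j)>R$, then $\|\Delta_i\Delta_j\psi\|\le\beta$.*

*Proof.* We may assume $j\in N(i)$. The set $N[i]\cup N[j]$ then has at most $2d$ sites. Put $r=\lceil8\gamma\tau\rceil$, so that $R=4dr$.

One of the $2d$ intervals $(2r(q-1),2rq]$, $1\le q\le2d$, contains none of the $\Gamma$-distances from $i$ to these sites. This splits the set into parts $S\ni i$ and $S'\ni j$ at $\Gamma$-distance at least $2r$.

Fix $x^*$. Let $\Pi,\Pi'$ indicate agreement with $x^*$ on $S\setminus\{i\}$ and $S'\setminus\{j\}$. Set
$$A=\Pi Z_iJ_i,\qquad A'=\Pi'Z_jJ_j.$$
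Both matrices are real and antisymmetric. We bound $\langle A\Omega,A'\Omega\rangle$ from below and from above.

*Lower bound.* We have
$$\langle A\Omega,A'\Omega\rangle=\sum_x\Pi(x)\Pi'(x)\,x_ix_j\,\Omega(x^i)\Omega(x^j).$$
Fix the spins other than $i,j$, with $\Pi\Pi'=1$. The four values of $(x_i,x_j)$ contribute $2(\Omega_{+-}\Omega_{-+}-\Omega_{++}\Omega_{--})$.

The ratios among these four values of $\Omega$ are determined by $x^*$. Hence all contributions have the same sign, and the least likely value of $(x_i,x_j)$ is always the same. The logarithms of the two products differ by $|\Delta_i\Delta_j\psi(x^*)|/2$. Since $|e^u-e^v|\ge\min(e^u,e^v)|u-v|$ and $\mu$ is spread,
$$|\langle A\Omega,A'\Omega\rangle|\ge p\,|\Delta_i\Delta_j\psi(x^*)|.\tag{11}$$

*Upper bound.* For real $f$,
$$\langle f\Omega,A\Omega\rangle=-\tfrac12\sum_x\Pi(x)x_i\Omega(x)\Omega(x^i)\Delta_if(x),$$
$$\langle f\Omega,Hf\Omega\rangle=\tfrac12\sum_{l,x}\kappa_l(x)\Omega(x)\Omega(x^l)(\Delta_lf(x))^2.$$
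Since $\sum_x\Omega(x)\Omega(x^i)\le1$, the Cauchy–Schwarz inequality gives
$$\langle f\Omega,A\Omega\rangle^2\le\langle f\Omega,Hf\Omega\rangle/(2\lambda).$$

Let $y_k,y'_k$ be the coordinates of $A\Omega,A'\Omega$ in a real orthonormal eigenbasis of $H$, with eigenvalues $E_k$. The last inequality implies that $y_k=0$ when $E_k=0$, and that $\sum_{E_k>0}y_k^2/E_k\le1/(2\lambda)$. The same holds for $y'$, so
$$\sum_{E_k>0}|y_ky'_k|/E_k\le1/(2\lambda).$$
Antisymmetry and $H\Omega=0$ give
$$\langle\Omega,[A(t),A']\Omega\rangle=2\mathrm i\sum_ky_ky'_k\sin(tE_k).$$
Moreover, $\big|1-\frac2\pi\int_0^\tau\frac{\sin(tE)}{t}\,dt\big|\le\frac{4}{\pi\tau E}$ for $E>0$. Therefore
$$|\langle A\Omega,A'\Omega\rangle|\le\frac1\pi\int_0^\tau\frac{\|[A(t),A']\|}{t}\,dt+\frac1{\lambda\tau}.$$
The bound of Lemma 9, divided by $t$, increases with $t$. The integral term is thus at most
$$d\Big(\frac{4(\gamma\tau)^r}{r!}+\theta e^{\gamma\tau}\Big)\le5d\,e^{-\gamma\tau}\le\frac1\tau,$$
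where we used $(\gamma\tau)^r/r!\le(e/8)^r\le e^{-r}$. With (11), this gives $p|\Delta_i\Delta_j\psi(x^*)|\le2/(\lambda\tau)=p\beta$. ∎

**Proof of Theorem 1.** With probability at least $1-\delta$, the event of Lemma 6 holds and both searches succeed. Assume this.

Fix $i$, and let $S^*\in\mathcal S_i$ consist of the sites of $N[i]$ within $\Gamma$-distance $R$ of $i$. For $j\in N(i)\setminus S^*$, equation (2) and Lemmas 8 and 10 give
$$\|\Delta_jc_i\|\le\|\Delta_j\log c_i\|\le\theta/\lambda+\beta/2\le\beta.$$
Hence $c_i$ varies by at most $d\beta$ among configurations that agree on $S^*$.

Let $S\supseteq S^*$ with $|S|\le2D$. By Corollary 1, the test $\chi_{S,x}(I_{i,0}/s-c_i(x))$ has conditional mean at most $d\beta+O(s)$ in modulus. Estimates are linear in the test, so Lemma 6(i) gives, for small $s$,
$$\|r_{i,S}-c_i\|\le\frac{d\beta+O(s)}{p-s^8}\le\frac\varepsilon3.$$
In particular, $S^*$ passes the check in Step 3. Any $S$ that passes satisfies
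$$\|r_{i,S}-c_i\|\le\|r_{i,S}-r_{i,S\cup S^*}\|+\|r_{i,S\cup S^*}-c_i\|\le\varepsilon.$$

Every smallness requirement on $s$ involved only $d,\lambda,\varepsilon,\zeta$. These requirements define $h_0$.

The algorithm reads $MT/h+1=O(\log(n/\delta))$ snapshots. Each ball of radius $R$ in $\Gamma$ has at most $D^{2R}$ sites, so the readings and Steps 2 and 3 cost $O(nM)$. The two searches cost $O(n^{2\omega/3+\zeta}\log^2(n/\delta))$, because $7/b\le\zeta$. ∎

## V. Example

Consider $\psi(x)=w\,x_S$, where $x_S=\prod_{l\in S}x_l$ for an unknown set $S$ of size $k$, and $w\ne0$. With independent samples, finding $S$ is the sparse parity with noise problem.

Let $t=\tanh w$. The Glauber rates are $c_l=(1-tx_S)/2$ for $l\in S$, and $1/2$ elsewhere. Every $g_l$ is constant, so round 1 finds no edges. However, $V=(n-ktx_S)/2$, and in round 2
$$T_{ij}=\tfrac14\,c_i\,k^2t^2(1-t^2)^2$$
for distinct $i,j\in S$, while $T_{ij}=0$ for all other distinct pairs. The second round therefore returns the clique on $S$. By Mode B, this remains possible in time $O(n^{1.59})$ at any fixed sampling interval, although the snapshots become independent as the interval tends to infinity.

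## VI. Conclusion and Future Work

We have shown that a bounded-degree MRF of any order, together with its reversible update rule, can be learned in time $O(n^{1.59})$ from $O(\log n)$ snapshots of one trajectory. The algorithm cancels long-range correlations, searches for the remaining correlated pairs, and then works locally.

We do not prove that the exponent is optimal. Any faster algorithm for the search problem of Lemma 7 would improve it. Other open questions are whether the dependence on $d$ and $\varepsilon$ can be brought down to that of [5], whether long sampling intervals can be combined with an arbitrary initial state, and whether subquadratic time is possible without reversibility.
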